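# Optimal Nonparametric Estimation of Symmetric First-Price Auctions with Dependent Private Values

Claude

*Autonomous unpublished manuscript*

This paper determines how well the marginal density of private values can be estimated from the bids in $L$ identical first-price auctions when values are exchangeable but dependent. Bidders are risk neutral and play a symmetric increasing equilibrium. The marginal density is bounded away from zero and has $R$ bounded derivatives. The copula density is continuous and bounded away from zero and infinity. With no further smoothness of the copula, the best uniform rate on inner intervals is $L^{R/(3R+5)}$, whether or not affiliation is assumed. This rate relies on the global optimality of bids, since the first-order condition alone permits no uniformly consistent estimator. We also find the best rate when the copula density has $S\le R+1$ bounded derivatives. Lastly, we construct confidence bands that are valid over all affiliated models in the class, yet shrink at the Guerre–Perrigne–Vuong rate when values happen to be independent. No band that is valid without affiliation can do this.

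KEYWORDS: First-price auctions, affiliated private values, copula, moment inequalities, minimax theory, adaptive confidence bands.

## 1. INTRODUCTION

THE STATISTICAL THEORY of first-price auctions is most complete when values are independent. For that case Guerre, Perrigne, and Vuong (2000), hereafter GPV, showed that a value density with $R$ derivatives can be estimated from $L$ auctions at the uniform rate $(L/\log L)^{R/(2R+3)}$, and no faster. Later work has added quantile methods, shape constraints, and confidence bands (see Marmer and Shneyerov (2012), Luo and Wan (2018), Ma, Marmer, and Shneyerov (2019), and Pinkse and Schurter (2019)). Independence is Condition C1 of GPV's Theorem 1. Their conclusion points to two ways of handling it: test it, or move to the affiliated model of Milgrom and Weber (1982).

The second route was taken by Li, Perrigne, and Vuong (2002), who gave a uniformly consistent estimator when the joint density is smooth. Its slow convergence with many bidders led Hubbard, Li, and Paarsch (2012) to use a parametric copula. We know of no minimax rate for the value density in the affiliated model, and of no rate at all when the dependence is not smooth. The difficulty is that the first-order condition involves a bivariate bid density on the diagonal, which has probability zero.

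We ask three questions. (i) How well can the marginal value density be estimated when no smoothness is imposed on the dependence? (ii) What is gained by imposing some? (iii) Does an analyst who declines to assume independence lose anything when it holds? We answer them for a fixed number of symmetric risk neutral bidders, with no covariates and no binding reservation price. Densities are bounded away from zero and infinity, and errors are measured uniformly on inner intervals.

The first two answers are as follows. Both hold with or without affiliation.

| Copula density | Best uniform rate |
|---|---|
| Equal to one (GPV) | $(L/\log L)^{R/(2R+3)}$ |
| $S$ bounded derivatives, $1\le S\le R+1$ | $(L/\log L)^{R/(2R+3+(R+1)/S)}$ |
| Continuous, with no modulus imposed | $L^{R/(3R+5)}$ |

The third answer depends on affiliation. Under affiliation, one confidence band is valid throughout the class and shrinks at GPV's rate under independence. More generally, its width adapts to the rank correlation between bids, optimally up to a logarithmic factor. If validity is required without affiliation, the best rate under independence is $(L/\log L)^{R/(3R+4)}$.

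The last row of the table may be unexpected, because a merely continuous density cannot be estimated along a curve at any uniform rate. The missing regularity comes from the bidders. None gains by shifting his bid, and every narrow win is a rival's narrow loss. Together these facts bound the bias of an estimator built from winning margins. Thus the optimality conditions beyond first order, which GPV assume in their footnote 5, carry statistical information.

Several ingredients have antecedents. Moment inequalities from unprofitable deviations are used by Pakes, Porter, Ho, and Ishii (2015) and, in auctions, by Syrgkanis, Tamer, and Ziani (2017). The closest idea is due to Kawai, Nakabayashi, Ortner, and Chassang (2023). They combine incentive constraints with the accounting of close wins and losses to show that, under competition, winning a close auction is as good as random. Our Theorem 1 turns such an argument into a summable bias bound. Confidence sets defined by multiscale inequalities follow Dümbgen (2003), and the argument limiting their adaptation follows Low (1997).

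Section 2 presents the model and its moment restrictions. Section 3 gives the lower bounds and estimators attaining them. Section 4 treats adaptation to independence, and Section 5 concludes. Proofs not given in the text are in three Appendices.

## 2. MODEL, RESTRICTIONS, ESTIMATION

### 2.1. *The Auction Model with Dependent Values*

There are $I\ge2$ risk neutral bidders. Bidder $i$ has private value $v(U_i)$, where $v(\cdot)$ is the marginal quantile function. The ranks $(U_1,\dots,U_I)$ have uniform marginals and a symmetric density $c(\cdot)$ on $[0,1]^I$, the copula density. The object of interest is the marginal value density $f=1/(v'\circ v^{-1})$. We write $f_w$ for the density associated with another quantile function $w$.

The distribution of the highest rival rank given $U_1=\alpha$ is described by

$$Q(\alpha,z)=\int_{[0,z]^{I-1}}c(\alpha,u)\,du,\qquad q=\partial Q/\partial z,\qquad \lambda=q/Q .$$

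A strictly increasing continuous strategy $b(\cdot)$, written as a function of the rank, is a symmetric equilibrium if

$$\alpha\in\arg\max_{z\in[0,1]}\ \{v(\alpha)-b(z)\}\,Q(\alpha,z)\quad\text{for all }\alpha. \tag{1}$$

Bids outside the range of $b$ then cannot do better. The first-order and boundary conditions are

$$b'(\alpha)=\lambda(\alpha,\alpha)\{v(\alpha)-b(\alpha)\},\qquad b(0)=v(0). \tag{2}$$

Let $B$ be bidder 1's bid and $Y$ the highest rival bid. Let $G=b^{-1}$ be the distribution function of $B$, let $g(x,y)$ be the density of $(B,Y)$, and let $\Gamma(x,y)=\int_{-\infty}^y g(x,y')\,dy'$. In terms of the markup $\mu(y)=v(G(y))-y$, condition (2) reads

$$\mu(y)\,g(y,y)=\Gamma(y,y). \tag{3}$$

This is the identifying equation of Li, Perrigne, and Vuong (2002).

### 2.2. *Equilibrium Restrictions*

Divide the line into cells $J=(jh,(j+1)h]$ and fix a margin $t>0$. For a candidate quantile function $w$, we consider moments of the form

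$$m(w)=\frac1{th}E\big[\mathbb 1_J(Z)\{w(G(Z))-Z\}D-A\big], \tag{4}$$

with the following choices.

| Moment | $Z$ | $D$ | $A$ |
|---|---|---|---|
| $m^+_{J,t}$ | $B$ | $\mathbb 1(B-t<Y\le B)$ | $t\,\mathbb 1_J(B)\mathbb 1(Y\le B-t)$ |
| $m^-_{J,t}$ | $B$ | $\mathbb 1(B<Y\le B+t)$ | $t\,\mathbb 1_J(B)\mathbb 1(Y\le B+t)$ |
| $m^K_{J,t}$ | $Y$ | $K((B-Y)/t)$ | $\int_J\mathbb 1(Y\le y)K((B-y)/t)\,dy$ |

The kernel $K$ is $K^+=\mathbb 1_{[0,1]}$, $K^-=\mathbb 1_{[-1,0]}$, or $K_S$. The last is a fixed bounded kernel on $[-1,1]$ that integrates to one and has vanishing moments of orders $1,\dots,S-1$.

The quantity $th\,m^+_{J,t}(v)$ is bidder 1's expected loss from lowering all his bids in $J$ by $t$. Likewise, $th\,m^-_{J,t}(v)$ is his expected gain from raising them by $t$. Hence (1) implies

$$m^-_{J,t}(v)\le0\le m^+_{J,t}(v). \tag{5}$$

The third moment is a smoothed version of (3):

$$m^K_{J,t}(v)=\frac1{th}\int_J\int K\Big(\frac{x-y}t\Big)\{\mu(y)g(x,y)-\Gamma(x,y)\}\,dx\,dy. \tag{6}$$

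### 2.3. *Sample Moments*

We observe all bids in $L$ independent auctions from the same model. Put $n=L/\log L$, and let $\hat G$ be the empirical distribution function of $B$. The sample moment $\hat m(w)$ is (4) with $G$ replaced by $\hat G$ and the expectation replaced by the sample mean. It is affine in $w$.

Fix $\eta\in(0,1/4]$, and let $\|\cdot\|$ be the supremum norm on $[v(\eta),v(1-\eta)]$. A cell is *retained* if $\eta/2\le\hat G\le1-\eta/2$ on it. It is *inner* if $\eta/4\le G\le1-\eta/4$ on it. The event

$$\mathcal E=\{\sup|\hat G-G|\le n^{-1/2}\}$$

has probability at least $1-2L^{-2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)). On $\mathcal E$, for large $L$, every retained cell is inner.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Assumptions and Key Properties*

Fix an integer $R\ge1$ and $M\ge2$. We say that a function has $k$ derivatives bounded by $M$ if its derivatives of orders $0,\dots,k-1$ are bounded by $M$ and those of order $k-1$ are $M$-Lipschitz.

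ASSUMPTION A1: *$v$ belongs to the set $\mathcal V$ of nonnegative functions on $[0,1]$ that have $R+1$ derivatives bounded by $M$ and first derivative at least $1/M$.*

ASSUMPTION A2: *$c$ is a continuous symmetric copula density with $1/M\le c\le M$.*

ASSUMPTION A3: *The bids are $b(U_i)$, where $b$ is strictly increasing, continuous, differentiable on $(0,1)$, and satisfies (1) and (2).*

Assumption A1 is the quantile form of GPV's smoothness condition: $f$ is bounded away from zero and has $R$ bounded derivatives. We use the following classes.

- $\mathcal M$ is the set of triples $(v,c,b)$ satisfying A1–A3.
- $\mathcal M_S$, for an integer $1\le S\le R+1$, is the subset in which $c$ has $S$ derivatives bounded by $M$.
- $\mathcal A$ is the subset of $\mathcal M$ in which values are affiliated, that is, $c(u\vee u')c(u\wedge u')\ge c(u)c(u')$.

Throughout, $C$ denotes positive constants that depend only on $I,R,M,\eta$ and the kernels. Let $\mathcal B=[b(\eta/8),b(1-\eta/8)]$.

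PROPOSITION 1: (i) *On $\mathcal M$, $1/C\le b'\le C$ and $\alpha/C\le v(\alpha)-b(\alpha)\le C\alpha$. Hence $G$ and $\mu$ are $C$-Lipschitz, while $g$ and the joint density of the bids are at most $C$. Moreover, $g\ge1/C$ on $\mathcal B^2$.*

(ii) *On $\mathcal M_S$, $g$ and $\Gamma$ have $S$ derivatives bounded by $C$ on $\mathcal B^2$.*

By (i) we can fix a constant $t_*\in(0,1]$, the same for all models, such that every point within $t_*$ of an inner cell lies in $\mathcal B$.

The next result bounds the slack in (5). Let $W\ge W'$ be the two highest bids. For $J=(y_0,y_1]$, define

$$\pi_t(y)=\Pr(W'\le y<W\le W'+t),\qquad \beta_{J,t}=\frac{\pi_t(y_0)-\pi_t(y_1)}{th}.$$

THEOREM 1: *For every model in $\mathcal M$ and $0<t\le h\le1$:*

(i) *$m^+_{J,t}(v)-m^-_{J,t}(v)\le C(|\beta_{J,t}|+t)$ for every inner cell $J$;*

(ii) *$\sum_{J\text{ inner}}|\beta_{J,t}|\le Ct/h$.*

Thus both inequalities in (5) are equalities up to $O(t/h)$, however rough the copula is. The sampling error of a moment is of order $(Lth)^{-1/2}$, and the error in approximating $v$ locally by a polynomial is of order $h^{R+1}$. The three are balanced at $h=L^{-1/(3R+5)}$. Part (ii) also says that few cells can have a large bias, which will remove the logarithm usually attached to uniform rates.

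### 3.2. *Best Uniform Rates*

Let $\gamma_S=2R+3+(R+1)/S$. Infima below are over all estimators based on the bids.

THEOREM 2: *There is $\kappa>0$ such that*

$$\liminf_{L\to\infty}\ \inf_{\hat f}\ \sup_{\mathcal P}\ \Pr\big(\|\hat f-f\|\ge\kappa\,\delta_L\big)\ge1/4 \tag{7}$$

*in each of the following cases:*

(i) *$\mathcal P=\mathcal A$ and $\delta_L=L^{-R/(3R+5)}$;*

(ii) *$\mathcal P=\mathcal A\cap\mathcal M_S$ and $\delta_L=n^{-R/\gamma_S}$;*

(iii) *$\mathcal P$ is defined as $\mathcal M$ but without requirement (1), and $\delta_L=1$.*

GPV obtain their bound by perturbing the marginal bid density. We hold that density fixed and perturb the copula on a strip of length $h$ and width $t$ along the diagonal. The bidders' incentives change, while only a fraction of order $ht$ of the auctions is affected. The main work is to preserve affiliation, which is done by placing the perturbation on a ridge of positive dependence.

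### 3.3. *Definition of the Estimators*

Given one sample moment $\hat m_J$ for each retained cell, let

$$\hat v\in\arg\min_{w\in\mathcal V}\ \max_{J\text{ retained}}|\hat m_J(w)|,\qquad \hat f=f_{\hat v}. \tag{8}$$

This is a convex program with a continuous criterion on a compact set, so a measurable minimizer exists.

*Rough copula.* Let $h=L^{-1/(3R+5)}$ and $a=h^{R+1}$. Let $t_k=2^kah$ for $0\le k\le\bar k$, where $\bar k$ is the largest integer with $2^{\bar k}\le1/h$. Let $\hat\beta_{J,t}$ be the sample analog of $\beta_{J,t}$. Define $k(J)$ as the largest $k\le\bar k$ such that $|\hat\beta_{J,t_k}|\le2a$, and as zero if there is none. Take $\hat m_J=\hat m^+_{J,t_{k(J)}}$.

*Smooth copula.* Let $h=n^{-1/\gamma_S}$, $a=h^{R+1}$, and $t=a^{1/S}$. Take $\hat m_J=\hat m^{K_S}_{J,t}$.

### 3.4. *Uniform Convergence*

We need two auxiliary results. In both, $h\le1$, $t\le t_*$, and $L$ exceeds a constant.

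PROPOSITION 2: *There is a constant $C_0$ such that, on $\mathcal M$, every moment attached to an inner cell satisfies*

$$\Pr\Big(\mathcal E\cap\Big\{\sup_{w\in\mathcal V}|\hat m(w)-m(w)|>C_0\sqrt{x/(Lth)}\Big\}\Big)\le e^{-x}$$

*whenever $th\log L\le1$ and $1\le x\le Lth$.*

PROPOSITION 3: *Let the model be in $\mathcal M$, let $\mathcal E$ occur, and let $w\in\mathcal V$ and $\delta\ge0$. Suppose that every retained cell has moments $m$ and $\tilde m$ with*

$$m(w)-m(v)\ge-\delta,\qquad \tilde m(w)-\tilde m(v)\le\delta .$$

*The kernel $K_S$ is allowed only on $\mathcal M_S$ and for $t$ below a small constant. Then $\|f_w-f\|\le C(h^R+\delta/h)$.*

THEOREM 3: (i) *For every $\kappa\ge1$, the estimator for a rough copula satisfies*

$$\limsup_{L\to\infty}\ \sup_{\mathcal M}\ \Pr\big(\|\hat f-f\|>C\sqrt\kappa\,L^{-R/(3R+5)}\big)\le Ce^{-\kappa}.$$

(ii) *The estimator for a smooth copula satisfies $\sup_{\mathcal M_S}\Pr(\|\hat f-f\|>Cn^{-R/\gamma_S})\to0$.*

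Theorems 2 and 3 establish the rates announced in the Introduction. The exponents do not depend on the number of bidders. A joint value density with $R$ derivatives corresponds to $S=R$, for which the exponent is $R^2/(2R^2+4R+1)$.

PROOF OF THEOREM 3: (i) Note that $ah\le t_k\le a\le h$ and $Lt_kh=2^k/a^2$.

*Step 1: The selected margins have small bias.* Since $\pi_t\le Ct^2$ and $ah\le t_k$, Bernstein's inequality gives

$$\Pr(|\hat\beta_{J,t_k}-\beta_{J,t_k}|>a)\le4\exp(-La^2h^2/C)=4\exp(-1/(Ca)).$$

There are $O(h^{-1}\log L)$ pairs $(J,k)$ with $J$ inner. So with probability tending to one uniformly, $\mathcal E$ occurs and all these deviations are at most $a$. We work on this event.

If $k(J)>0$, then $|\beta_{J,t_{k(J)}}|\le3a$. If $k(J)=0$, Theorem 1-(ii) gives $|\beta_{J,t_0}|\le Ca$. By (5) and Theorem 1-(i), the selected population moment satisfies $|m_J(v)|\le Ca$ in every inner cell.

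*Step 2: Few cells use a small margin.* For $k<\bar k$, let $\mathcal D_k$ be the set of inner cells with $|\beta_{J,t_{k+1}}|>a$. Let $\mathcal D_{\bar k}$ contain all inner cells. These sets are nonrandom, and $k(J)=k$ implies $J\in\mathcal D_k$. Theorem 1-(ii) and the definition of $\bar k$ give $|\mathcal D_k|\le C2^k$.

Apply Proposition 2 with $x=2^k\kappa$ to $m^+_{J,t_k}$, for every $k$ and every $J\in\mathcal D_k$. Outside an event of probability $\sum_kC2^k\exp(-2^k\kappa)\le Ce^{-\kappa}$, we obtain

$$\max_{J\text{ inner}}\ \sup_{w\in\mathcal V}|\hat m_J(w)-m_J(w)|\le C_0\sqrt\kappa\,a .$$

*Step 3.* The criterion in (8) is therefore at most $C\sqrt\kappa\,a$ at $v$, and hence at $\hat v$. It follows that $|m_J(\hat v)-m_J(v)|\le C\sqrt\kappa\,a$ in every retained cell. Proposition 3 gives $\|\hat f-f\|\le C\sqrt\kappa\,h^R$.

(ii) By (3), the expression in braces in (6) vanishes at $x=y$. A Taylor expansion in $x$, using Proposition 1-(ii), gives $|m_J(v)|\le Ct^S=Ca$. Now $Lth=a^{-2}\log L$. Proposition 2 with $x=\log L$ bounds the sampling errors in all $O(1/h)$ inner cells by $C_0a$, with probability tending to one. Conclude as in Step 3. *Q.E.D.*

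## 4. AFFILIATION AND INDEPENDENCE

Affiliation does not change the worst-case rates. It does change what can be certified when dependence is weak. For a confidence set $\hat{\mathcal V}\subset\mathcal V$, define

$$\operatorname{rad}(\hat{\mathcal V})=\sup_{w\in\hat{\mathcal V}}\|f_w-f\| .$$

The envelope of these densities $f_w$ is a confidence band whose width on the inner interval is at most twice this radius.

### 4.1. *Confidence Bands with Affiliation*

Let $\rho=12\operatorname{Cov}(U_1,U_2)$, which is Spearman's rank correlation between two bids. Let $\mathcal A(\bar\rho)$ be the set of models in $\mathcal A$ with $\rho\le\bar\rho$.

PROPOSITION 4: *On $\mathcal A$, for every inner cell and $t\le t_*$, both $m^{K^+}_{J,t}(v)$ and $-m^{K^-}_{J,t}(v)$ lie between $0$ and $C\rho\min(1,t/h)$.*

Call $(h,t)$ *admissible* if both belong to $\{2^{-i}t_*:i\ge0\}$ and $2/n\le th\le1/\log L$. Put $\sigma(h,t)=C_0\sqrt{2/(nth)}$. Let $\hat{\mathcal V}_{\mathcal A}$ be the set of $w\in\mathcal V$ such that

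$$\hat m^{K^+}_{J,t}(w)\ge-\sigma(h,t),\qquad \hat m^{K^-}_{J,t}(w)\le\sigma(h,t) \tag{9}$$

for every admissible $(h,t)$ and every retained cell of length $h$. This set does not use $\rho$. Define

$$r(x,\rho)=\min\{\rho^{R/(R+1)},\ (\rho/x)^{R/(3R+5)}\}.$$

THEOREM 4: (i) *With probability tending to one uniformly over $\mathcal A$,*

$$v\in\hat{\mathcal V}_{\mathcal A}\quad\text{and}\quad\operatorname{rad}(\hat{\mathcal V}_{\mathcal A})\le C\max\{n^{-R/(2R+3)},\,r(n,\rho)\}.$$

(ii) *For any sequence $\rho_L\in[0,1]$, the bound (7) holds with $\mathcal P=\mathcal A(\rho_L)$ and $\delta_L=\max\{n^{-R/(2R+3)},\,r(L,\rho_L)\}$.*

The two bounds have the same order when $\rho_L\le L^{-(R+1)/(2R+4)}$. Otherwise they differ by at most a power of $\log L$. In particular, GPV's rate is attainable over $\mathcal A(\rho_L)$ if and only if $\rho_L=O(n^{-(R+1)/(2R+3)})$. An analyst who accepts affiliation obtains that rate under independence without assuming independence or pretesting it.

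### 4.2. *Confidence Bands without Affiliation*

Define $\hat{\mathcal V}_{\mathcal M}$ by (9), with $\hat m^{\pm}_{J,t}$ in place of $\hat m^{K^\pm}_{J,t}$.

THEOREM 5: (i) *$\inf_{\mathcal M}\Pr(v\in\hat{\mathcal V}_{\mathcal M})\to1$. Moreover, $\operatorname{rad}(\hat{\mathcal V}_{\mathcal M})\le Cn^{-R/(3R+4)}$ with probability tending to one uniformly over $\mathcal M_1$, which contains the independent models.*

(ii) *There is $\kappa>0$ with the following property. If a confidence set satisfies $\liminf_L\inf_{\mathcal M_1}\Pr(v\in\hat{\mathcal V})\ge p$, then under independent uniform values*

$$\liminf_{L\to\infty}\Pr\big(\operatorname{rad}(\hat{\mathcal V})\ge\kappa n^{-R/(3R+4)}\big)\ge p .$$

Part (ii) covers procedures that begin with a test of independence. The alternatives in its proof cannot be detected by any test.

## 5. CONCLUSION

Within the class considered, dropping independence lowers the exponent of the best uniform rate from $R/(2R+3)$ to $R/(3R+5)$. Three assumptions play distinct roles. Global optimality of bids makes uniform estimation possible. Smoothness of the copula improves the worst case. Affiliation leaves the worst case unchanged, but makes the rank correlation a bound on the bias, so that confidence bands can adapt to independence.

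Our procedures use $R$ and $M$, and one of them uses $S$. Their constants are designed for the proofs rather than for practice. We have not treated covariates, asymmetric bidders, or $S>R+1$, and a logarithmic gap remains in part of the range of Theorem 4.

## APPENDIX A: PROOFS OF MATHEMATICAL PROPERTIES

PROOF OF PROPOSITION 1: By A2, $z\lambda(\alpha,z)/(I-1)$ lies between $M^{-2}$ and $M^2$. Solving the linear equation (2) gives

$$v(\alpha)-b(\alpha)=\int_0^\alpha v'(z)\exp\Big(-\int_z^\alpha\lambda(u,u)\,du\Big)dz. \tag{A.1}$$

The exponential lies between $(z/\alpha)^{M^2(I-1)}$ and one. This gives the bounds on $v-b$, and (2) then gives those on $b'$. The rest of (i) follows from A2 and

$$g(x,y)=q(G(x),G(y))\,G'(x)G'(y),\qquad\Gamma(x,y)=Q(G(x),G(y))\,G'(x). \tag{A.2}$$

On $\mathcal M_S$, rescaling the variables of integration by $z$ shows that $Q$ and $q$ have $S$ bounded derivatives. So does $\lambda$ for $z\ge\eta/8$. As $S\le R+1$, repeated use of (2) shows that $b$ has $S+1$ bounded derivatives on $[\eta/8,1-\eta/8]$. The same then holds for $G$ on $\mathcal B$, and (ii) follows from (A.2). *Q.E.D.*

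PROOF OF THEOREM 1: Let $\varphi=\mathbb 1_J\,\mu\ge0$. By definition,

$$th\,(m^+_{J,t}-m^-_{J,t})(v)=E[\varphi(B)\mathbb 1(B-t<Y\le B)]-E[\varphi(B)\mathbb 1(B<Y\le B+t)]+t\Pr(B\in J,\ |Y-B|\le t).$$

The last term is at most $Ct^2h$. By exchangeability, bidder 1's position in the ranking is uniform and independent of the ordered bids. In the first expectation he is the winner. In the second we keep only the event that he is the runner-up, which can only decrease it. Hence

$$th\,(m^+_{J,t}-m^-_{J,t})(v)\le I^{-1}E\big[\{\varphi(W)-\varphi(W')\}\mathbb 1(W-W'\le t)\big]+Ct^2h .$$

The function $\varphi$ jumps by $\mu(y_0)$ at $y_0$ and by $-\mu(y_1)$ at $y_1$, and is $C$-Lipschitz in between. Its continuous part contributes at most $Ct$ to $\varphi(W)-\varphi(W')$, and only when $y_0<W\le y_1+t$. Together with $W-W'\le t$, this event has probability at most $Cth$. The expectation is thus at most

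$$\mu(y_0)\pi_t(y_0)-\mu(y_1)\pi_t(y_1)+Ct^2h .$$

Since $\pi_t\le Ct^2$ and $|\mu(y_1)-\mu(y_0)|\le Ch$, we obtain from (5) that

$$0\le(m^+_{J,t}-m^-_{J,t})(v)\le I^{-1}\mu(y_0)\,\beta_{J,t}+Ct. \tag{A.3}$$

This proves (i).

On inner cells $\mu(y_0)\ge1/C$, so (A.3) also gives $\beta_{J,t}\ge-Ct$. The inner cells are consecutive and number at most $C/h$. Their $\beta_{J,t}$ telescope to a sum of at most $Ct^2/(th)$, while the negative parts sum to at most $Ct/h$. This proves (ii). *Q.E.D.*

PROOF OF PROPOSITION 4: Let $T=\max_{i\ge2}U_i$ and $\alpha<\alpha'$. We use two consequences of affiliation (Milgrom and Weber (1982, Theorems 2, 4, and 5)).

- The pair $(U_1,T)$ is affiliated, so $\Lambda(z)=q(\alpha',z)/q(\alpha,z)$ is nondecreasing.
- For every nondecreasing function of $(U_2,\dots,U_I)$, the conditional mean given $U_1=\alpha$ is nondecreasing in $\alpha$.

Put $e(\alpha)=E[U_2\mid U_1=\alpha]$ and $\Delta(z)=Q(\alpha,z)-Q(\alpha',z)$. As a function of $Q(\alpha,z)\in[0,1]$, $\Delta$ has derivative $1-\Lambda$. It is therefore concave, and it vanishes at both ends. Hence it is nonnegative and

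$$\max\Delta\le2\int_0^1\Delta(z)q(\alpha,z)\,dz\le C\int_0^1\Delta(z)\,dz=C\{E[T\mid\alpha']-E[T\mid\alpha]\}\le C\{e(\alpha')-e(\alpha)\}.$$

The last step holds because $\sum_{i\ge2}U_i-T$ is nondecreasing.

Comparing $\Lambda(z)$ with its weighted averages below and above $z$ gives

$$\frac{Q(\alpha',z)}{Q(\alpha,z)}\le\Lambda(z)\le\frac{1-Q(\alpha',z)}{1-Q(\alpha,z)}.$$

The first inequality says that $\lambda(\cdot,z)$ is nondecreasing. For $z\in[\eta/4,1-\eta/4]$, the two together yield

$$1\le\frac{\lambda(\alpha',z)}{\lambda(\alpha,z)}\le\Big(1+\frac{\Delta(z)}{1-Q(\alpha,z)}\Big)\Big(1+\frac{\Delta(z)}{Q(\alpha',z)}\Big)\le1+C\{e(\alpha')-e(\alpha)\}. \tag{A.4}$$

By (3) and (A.2), the expression in braces in (6) equals

$$\Gamma(x,y)\Big\{\frac{\lambda(G(x),G(y))}{\lambda(G(y),G(y))}-1\Big\}.$$

By (A.4), it has the sign of $x-y$ and modulus at most $C|\tilde e(x)-\tilde e(y)|$, where $\tilde e=e\circ G$. Both quantities in the proposition are thus nonnegative and at most

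$$\frac Ch\int_J\{\tilde e(y+t)-\tilde e(y-t)\}\,dy\le C\min(1,t/h)\,\{e(1-\eta/8)-e(\eta/8)\}.$$

Finally, integration by parts gives $\rho=6\int_0^1\alpha(1-\alpha)\,de(\alpha)$. As $e$ is nondecreasing, the last factor is at most $C\rho$. *Q.E.D.*

## APPENDIX B: PROOFS OF STATISTICAL PROPERTIES

### B.1. *Lower Bounds*

Let $P_0,\dots,P_N$ be the laws of the data under models with value densities $f_0,\dots,f_N$ and a common interval $[v(\eta),v(1-\eta)]$. Suppose that $\|f_j-f_0\|\ge2\delta$ for $j\ge1$. Let $d$ be the total variation distance between $P_0$ and $N^{-1}\sum_{j\ge1}P_j$. By the Cauchy–Schwarz inequality,

$$4d^2\le N^{-2}\sum_{j,k\ge1}\Big(E_0\Big[\frac{dP_j}{dP_0}\frac{dP_k}{dP_0}\Big]-1\Big). \tag{B.1}$$

Considering the event $\{\|\hat f-f_0\|<\delta\}$ shows that every estimator satisfies

$$\max_{0\le j\le N}P_j(\|\hat f-f_j\|\ge\delta)\ge(1-d)/2. \tag{B.2}$$

The next lemma supplies the models.

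LEMMA B1: *There is a constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $0<t\le h$, $\ell=Nh\le1/10$, and $a=\epsilon h^{R+1}$. There are triples $(v_j,c_j,b)$, $0\le j\le N$, with a common strictly increasing $b$, that satisfy A1, A2, (2), and:*

(a) *$v_0(\alpha)=\alpha$, $v_j=v_0$ outside $(1/4,3/4)$, and $\|f_j-f_0\|\ge\epsilon h^R/C$ for $j\ge1$;*

(b) *$\int(c_j-c_0)^2/c_0\le Ca^2ht$, and $\int|(c_j-c_0)(c_k-c_0)|/c_0\le C(aht)^2$ for $j\ne k$;*

(c) *the derivatives of $c_j$ of order $s$, $1\le s\le R+1$, are bounded by $Ca/t^s$.*

*The triples can be chosen in two versions. In Version I, $c_0=1$, and (1) holds if $a/t\le\epsilon_0$. Version II requires $\tau\equiv a\ell/t\le\epsilon_0$, and all its triples belong to $\mathcal A(C\tau)$.*

Since $b$ is common, the bids are the same one-to-one transformation of the ranks in all these models. The expectation in (B.1) therefore equals $\{1+\int(c_j-c_0)(c_k-c_0)/c_0\}^L$, and

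$$4d^2\le N^{-1}\{\exp(CLa^2ht)-1\}+\{\exp(CLa^2h^2t^2)-1\}. \tag{B.3}$$

Below, $\epsilon$ is a sufficiently small constant.

PROOF OF THEOREM 2: (i) We prove more generally that (7) holds over $\mathcal A(\bar\rho)$ with $\delta_L=r(L,\bar\rho)$, for any $\bar\rho\in(0,1]$, possibly depending on $L$. Use Version II with

$$N=1,\qquad h=r(L,\bar\rho)^{1/R},\qquad t=h^{R+2}/\bar\rho\le h .$$

Then $\tau=\epsilon\bar\rho$, so both models belong to $\mathcal A(\bar\rho)$. Also $La^2ht=\epsilon^2Lh^{3R+5}/\bar\rho\le\epsilon^2$. By (B.3), $d\le1/2$, and (B.2) applies. Part (i) is the case $\bar\rho=1$.

(ii) Use Version II with $h=n^{-1/\gamma_S}$, $t=h^{(R+1)/S}$, and $N=\lceil h^{-1/2}\rceil$. Then $a/t^s\le\epsilon$ for $s\le S$, and $\tau\le\epsilon$. The models thus belong to $\mathcal A\cap\mathcal M_S$. As $La^2ht=\epsilon^2\log L$, (B.3) gives $4d^2\le L^{C\epsilon^2}/N+o(1)\to0$. Apply (B.2).

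(iii) Use Version I with $N=1$, $h=1/10$, and $t=1/L$. The separation in (a) is constant and $La^2ht\le\epsilon^2$. Apply (B.3) and (B.2). *Q.E.D.*

PROOF OF THEOREM 4-(ii): The term $r(L,\rho_L)$ was just obtained. The other term is GPV's bound, and we repeat their perturbation in our class.

Take $c=1$, $h=n^{-1/(2R+3)}$, $a=\epsilon h^{R+1}$, and $N=\lceil h^{-1/2}\rceil$. With $\zeta$ and $\alpha_j$ as in Appendix C, let

$$b_0(\alpha)=\frac{I-1}{I}\alpha,\qquad b_j(\alpha)=b_0(\alpha)+ah\,\zeta\Big(\frac{\alpha-\alpha_j}h\Big).$$

These are the equilibrium strategies for $v_j=b_j+\alpha b_j'/(I-1)$. For $j\ge1$, with $\zeta$ and $\zeta'$ evaluated at $(\alpha-\alpha_j)/h$,

$$v_j(\alpha)-\alpha=ah\,\zeta+a\alpha\,\zeta'/(I-1).$$

So $v_j\in\mathcal V$. This difference reaches size $a/C$ and vanishes outside an interval of length $h$. Hence $\|f_j-f_0\|\ge a/(Ch)$.

The marginal bid densities differ from that of model 0 by $O(a)$ on disjoint intervals of length $O(h)$. The terms $j\ne k$ in (B.1) therefore vanish, and $4d^2\le\exp(CLa^2h)/N=L^{C\epsilon^2}/N\to0$. For each $L$, apply (B.2) to whichever family gives the larger bound. *Q.E.D.*

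PROOF OF THEOREM 5-(ii): Use Version I with $h=n^{-1/(3R+4)}$, $t=h^{R+1}$, and $N=\lceil h^{-1/2}\rceil$. Since $a/t=\epsilon$, all the models belong to $\mathcal M_1$. Model 0 has independent uniform values. As $La^2ht=\epsilon^2\log L$, (B.3) gives $d\to0$.

The event that $\hat{\mathcal V}$ contains some $v_j$ with $j\ge1$ has probability at least $p-o(1)$ under the mixture, and hence under $P_0$. On this event the radius under model 0 is at least $\epsilon h^R/C$. *Q.E.D.*

### B.2. *Sampling Error and Interpolation*

PROOF OF PROPOSITION 2: Let $\nu=L^{-1}\sum_l\mathbb 1_J(Z_l)D_l\,\delta_{Z_l}$, where $\delta_z$ is the unit mass at $z$. Let $H(y)=(\nu-E\nu)((-\infty,y])$, and let $\bar A$ be the sample mean of $A$.

The functions $w(G(y))-y$ are uniformly bounded and uniformly Lipschitz on $J=(y_0,y_1]$. Integration by parts shows that, on $\mathcal E$,

$$th\sup_{w\in\mathcal V}|\hat m(w)-m(w)|\le Mn^{-1/2}|\nu|(J)+C|H(y_1)|+C\int_J|H(y)|\,dy+|\bar A-EA|. \tag{B.4}$$

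Each of $H(y)$, $\bar A-EA$, and $|\nu|(J)-E|\nu|(J)$ is a mean of $L$ independent centered variables. These are bounded by $C$ and, by Proposition 1-(i), have variance at most $Cth$. Integrating Bernstein's inequality bounds the norm $(E|\cdot|^x)^{1/x}$ of such a mean by

$$C\big(\sqrt{xth/L}+x/L\big)\le C\sqrt{xth/L}.$$

In particular, the norm of $|\nu|(J)$ is at most $Cth$. Also $n^{-1/2}th\le\sqrt{th/L}$, because $th\log L\le1$. By Minkowski's inequality, the right side of (B.4) has norm at most $C\sqrt{xth/L}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-x}$. *Q.E.D.*

PROOF OF PROPOSITION 3: Since $f_w$ and $f$ are bounded by $M$, we may assume that $h$ and $\delta$ are below small constants. For each moment,

$$m(w)-m(v)=\frac1h\int_J(w-v)(G(y))\,\omega(y)\,dy,$$

where $\omega(y)$ is an average of $g$ over points within $t$ of $(y,y)$. By Proposition 1-(i), $\omega\ge1/C$. For $K_S$ the average has signed weights, but it equals $g(y,y)+O(t)$, so the same bound holds.

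Each retained cell thus contains a point where $(w-v)\circ G\ge-C\delta$ and a point where $(w-v)\circ G\le C\delta$. By continuity it contains a point where $|(w-v)\circ G|\le C\delta$.

Fix $\alpha\in[\eta,1-\eta]$. The $2R+1$ consecutive cells starting with the one that contains $b(\alpha)$ are retained. Taking every second cell gives $R+1$ ranks at which $|w-v|\le C\delta$. These ranks are within $Ch$ of $\alpha$ and at least $h/C$ apart. At each of them, the Taylor polynomial of degree $R$ of $w-v$ around $\alpha$ is bounded by $C(\delta+h^{R+1})$. Lagrange's interpolation formula then gives

$$|(w-v)(\alpha)|+h\,|(w-v)'(\alpha)|\le C(\delta+h^{R+1}).$$

As $w'\ge1/M$, we have $v(\alpha)=w(\alpha')$ for some $\alpha'$ with $|\alpha'-\alpha|\le C(\delta+h^{R+1})$. Since $w'$ is Lipschitz,

$$|f_w(v(\alpha))-f(v(\alpha))|=\Big|\frac1{w'(\alpha')}-\frac1{v'(\alpha)}\Big|\le C(h^R+\delta/h).$$

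*Q.E.D.*

### B.3. *Confidence Bands*

PROOF OF THEOREMS 4-(i) AND 5-(i): There are at most $CL$ combinations of an admissible pair and an inner cell. Apply Proposition 2 to each with $x=2\log L$. With probability $1-O(1/L)$, $\mathcal E$ occurs and every sampling error is at most the corresponding $\sigma(h,t)$, uniformly in $w$. Coverage then follows from the signs in Proposition 4 and in (5), respectively.

On the same event, suppose that the moments for some admissible $(h,t)$ are bounded in modulus by $s$ at $v$. Proposition 3 with $\delta=s+2\sigma(h,t)$ bounds the radius by $C(h^R+\delta/h)$. It remains to choose $(h,t)$ so that $\delta\le Ch^{R+1}$. The following choices, rounded to the grid, are admissible for large $L$.

- On $\mathcal A$ with $\rho\le n^{-(R+1)/(2R+4)}$, take $t=t_*$ and $h=\max\{n^{-1/(2R+3)},\rho^{1/(R+1)}\}$. Here $s\le C\rho$ by Proposition 4.
- On $\mathcal A$ with larger $\rho$, take $h=(\rho/n)^{1/(3R+5)}$ and $t=h^{R+2}/\rho\le h$. Here $s\le C\rho t/h$ by Proposition 4.
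- On $\mathcal M_1$, take $h=n^{-1/(3R+4)}$ and $t=h^{R+1}$. Here $s\le Ct$, because $g$ is Lipschitz on $\mathcal B^2$ and therefore, by (3),
$$m^\pm_{J,t}(v)=\frac1h\int_J\{\mu(y)g(y,y)-\Gamma(y,y)\}\,dy+O(t)=O(t).$$

In each case both $s$ and $\sigma(h,t)$ are at most $Ch^{R+1}$. *Q.E.D.*

## APPENDIX C: PROOF OF THE LEMMA

PROOF OF LEMMA B1: Let $\zeta$ be an even $C^\infty$ function with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and to zero outside $(-1/2,1/2)$. Split $[1/2-\ell,1/2+\ell]$ into $N$ intervals of length $2h$, with midpoints $\alpha_1,\dots,\alpha_N$.

*Step 1: The perturbations.* Let $\phi_0=0$. For $j\ge1$, let $\phi_j=\partial_x\partial_y\Phi_j$, where

$$\Phi_j(x,y)=-\frac a2(x-y)^2\,\zeta\Big(\frac{x-y}t\Big)\,\zeta\Big(\frac{x+y-2\alpha_j}{2h}\Big).$$

The function $\phi_j$ is symmetric, and its support has area $O(ht)$. On the support, $|x-y|\le t/2$ and both coordinates are within $3h/4$ of $\alpha_j$. The derivatives of $\phi_j$ of order $s\ge0$ are $O(a/t^s)$. Because $\Phi_j$ and its gradient vanish on the diagonal,

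$$\int_0^1\phi_j(x,y)\,dy=\int_0^x\phi_j(x,y)\,dy=\iint_{[0,x]^2}\phi_j=0,\qquad\phi_j(x,x)=a\,\zeta\Big(\frac{x-\alpha_j}h\Big). \tag{C.1}$$

*Step 2: The copulas.* In Version I, put $\psi=0$. In Version II, choose a constant $C_1\ge1$ with $|\partial_x\partial_y\phi_j|\le C_1a/t^2$. Let $\theta(x)=\zeta((x-1/2)/(4\ell))$ and define

$$\varpi(x,y)=C_1\,\theta(x)\theta(y)\,\frac at\Big\{\frac1t\,\zeta\Big(\frac{x-y}{4t}\Big)+\frac1\ell\Big\},$$

$$\psi(x,y)=\iint\{\mathbb 1(x'\le x)-1+x'\}\{\mathbb 1(y'\le y)-1+y'\}\,\varpi(x',y')\,dx'dy'.$$

Then $\psi$ is symmetric, integrates to zero in each argument, and satisfies $\partial_x\partial_y\psi=\varpi$. Since $\int\varpi(x,y)\,dy\le C\theta(x)a/t$, we have

$$|\psi|\le C\tau,\qquad|\partial_x\psi(x,y)|\le C\theta(x)\,a/t .$$

Its derivatives of order $s\ge1$ are $O(a/t^s)$. Indeed, the mixed ones are derivatives of $\varpi$, and $|\partial_x^s\psi|\le\int|\partial_x^{s-1}\varpi|\,dy$.

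In both versions, set

$$c_j(u)=1+\sum_{i<i'}(\psi+\phi_j)(u_i,u_{i'}).$$

These functions are symmetric and have uniform marginals. We have $|c_j-1|\le Ca$ in Version I and, as $a\le\tau$, $|c_j-1|\le C\tau$ in Version II. This gives A2 and the bound on the rank correlation. Property (c) and the first part of (b) follow from the bounds above.

For $j\ne k$, a product $\phi_j(u_i,u_{i'})\phi_k(u_p,u_{p'})$ vanishes if the two pairs share an index. Otherwise its absolute integral is $O((aht)^2)$. This proves the second part of (b).

*Step 3: Affiliation in Version II.* A positive smooth density is affiliated if the mixed second derivatives of its logarithm are nonnegative (Milgrom and Weber (1982, Theorem 1)). By symmetry it suffices to show that $c_j\,\partial_1\partial_2c_j\ge\partial_1c_j\,\partial_2c_j$.

On the support of $\phi_j$, the three cutoffs in $\varpi$ equal one. The first term of $\varpi$ therefore dominates $|\partial_x\partial_y\phi_j|$, and

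$$\partial_1\partial_2c_j\ge\theta(u_1)\theta(u_2)\frac a{t\ell}.$$

On the other hand, $|\partial_ic_j|\le C\theta(u_i)a/t$, so

$$|\partial_1c_j\,\partial_2c_j|\le C\tau\,\theta(u_1)\theta(u_2)\frac a{t\ell}.$$

The required inequality follows when $\epsilon_0$ is small.

*Step 4: Smoothness along the diagonal.* Index $Q$, $q$, and $\lambda$ by $j$. Call a function *regular* if its derivatives of order $s\le R+1$ are $O(h^{-s})$ on $[1/4,3/4]$. Sums and products of regular functions are regular. So are reciprocals of regular functions that are bounded away from zero.

We claim that $Q_0(\alpha,\alpha)$ and $q_0(\alpha,\alpha)$ are regular, although $\psi$ varies on the finer scale $t$. Both are polynomials in

$$\alpha,\qquad\psi(\alpha,\alpha),\qquad\int_0^\alpha\psi(\alpha,y)\,dy,\qquad\iint_{[0,\alpha]^2}\psi .$$

In Version II, each of the last three is a finite sum of integrals over $\mathbb R^2$. Each integrand is $\varpi(x',y')$ times a polynomial in $(\alpha,x',y')$, possibly multiplied by $\mathbb 1(x'\le\alpha)$, by $\mathbb 1(y'\le\alpha)$, or by both.

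Translate both variables of integration by $\alpha$. Neither the indicators nor $\zeta((x'-y')/(4t))$ then depend on $\alpha$. Derivatives fall only on the polynomial and on $\theta$. The derivative of order $s$ is thus $O(\tau\ell^{-s})$, which proves the claim.

*Step 5: The values.* Let $v_0(\alpha)=\alpha$, and define $b$ by (A.1) for $(v_0,c_0)$. The bounds of Proposition 1-(i) apply, since their proof used only A1, A2, and (2). By (2) and Step 4, $b$ is regular. By (C.1),

$$Q_j(\alpha,\alpha)=Q_0(\alpha,\alpha),\qquad q_j(\alpha,\alpha)=q_0(\alpha,\alpha)+(I-1)\alpha^{I-2}a\,\zeta\Big(\frac{\alpha-\alpha_j}h\Big).$$

Define $v_j(\alpha)=b(\alpha)+b'(\alpha)/\lambda_j(\alpha,\alpha)$, so that $(v_j,c_j,b)$ satisfies (2). Then

$$v_j(\alpha)-\alpha=-a\,\zeta\Big(\frac{\alpha-\alpha_j}h\Big)\frac{(I-1)\alpha^{I-2}\{\alpha-b(\alpha)\}}{q_j(\alpha,\alpha)}.$$

This is $a$ times a regular function supported near $\alpha_j$. Its derivatives up to order $R+1$ are $O(\epsilon)$, so $v_j\in\mathcal V$ and $v_j'\ge1/2$. Its modulus is at least $a/C$ at $\alpha_j$, and it vanishes at $\alpha_j+h$. By the mean value theorem, $|v_j'-1|\ge a/(Ch)$ somewhere in between. Since $f_j\circ v_j=1/v_j'$ and $f_0=1$, this proves (a).

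*Step 6: Global optimality.* The derivative in $z$ of the objective in (1) is

$$Q_j(\alpha,z)\big[\{v_j(\alpha)-b(z)\}\lambda_j(\alpha,z)-b'(z)\big],$$

and the bracket vanishes at $\alpha=z$. Hence (1) holds if $\{v_j(\alpha)-b(z)\}_+\,\lambda_j(\alpha,z)$ is nondecreasing in $\alpha$.

In Version II this follows from affiliation, which makes $\lambda_j(\cdot,z)$ nondecreasing. In Version I,

$$|\partial_\alpha\log\lambda_j(\alpha,z)|\le2\sup|\partial_1c_j/c_j|\le Ca/t .$$

Wherever $v_j(\alpha)>b(z)$, the logarithmic derivative of $v_j(\alpha)-b(z)$ is at least $1/2$, because $v_j'\ge1/2$ and $v_j(\alpha)-b(z)\le1$. The product is therefore nondecreasing when $a/t\le\epsilon_0$. *Q.E.D.*
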